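# How Many Leaders Do High-Order Agents Need? The Power of a Shared Static Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical linear agents of order $n$ with full-state diffusive coupling, where every leader applies the same static gain matrix to its own tracking error. We ask how fast such a gain can make the network converge. First, for every network and leader set, we determine the best decay rate when the agent matrix is cyclic and $n\ge(2N)^{17}$. On undirected graphs it is limited only by the Laplacian eigenvectors that vanish at all leaders. Second, if the network is controllable and observable from a single leader, the gain can assign all $Nn$ poles for every cyclic agent with $n\ge 2N-1$, and for generic agents exactly when $n>N$ (with $N\ge2$). Third, for cyclic agents with $n\ge(2N)^{17}$, undirected switching topologies and dwell times bounded only from below, we characterize all leader sets that permit tracking. A greedy rule then approximates the true minimum within a logarithmic factor. Finally, we give networks in which scalar gains require $N$ leaders and a matrix gain requires one.

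**Index Terms.** Leader selection, multi-agent networks, static output feedback, switching topologies.

## I. INTRODUCTION

In a leader-follower network, a few agents see a reference signal and the others follow their neighbors. Chen, He, Tang and Zhang [1] seek the smallest leader set that achieves tracking under switching topologies with topology-dependent dwell times (TDDT); see also [2]. In their protocol the coupling is fixed, and the designer chooses one matrix $K$ per topology, shared by all leaders.

Leaders are selected in [1] by a controllability metric, and [1, Remark 5] infers that a suitable $K$ exists once the metric vanishes. Controllability, however, supplies a feedback from the state of the whole network. In the protocol, each leader feeds back only its own error, without memory, through the same matrix as every other leader. This raises the question of what one shared static gain can actually achieve.

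Three lines of work are related. First, pinning control uses scalar gains, whose limit is the least eigenvalue of the grounded Laplacian [3]. On an undirected graph with one leader, that eigenvalue is at most $1$. Recent results for unstable agents on switching networks let a matrix gain multiply every link [4], which the present protocol does not allow. Second, minimal controllability [5] presumes centralized feedback, while decentralized stabilization [6] gives each station its own dynamic controller. Third, Wang's theorem [7]–[9] assigns all poles of a generic plant by an unconstrained static gain having more entries than the plant has states. Our plant is a Kronecker sum, so it is not generic, and with several leaders our gain consists of repeated diagonal blocks.

The answer turns out to depend on the order of the agents. The contributions are as follows.

- For cyclic agents with $n\ge(2N)^{17}$, we find the exact best decay rate for every graph and leader set, with no genericity assumption (Theorem 1). On undirected graphs it equals the best rate of centralized state feedback.
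- For one leader from which the network is controllable and observable, we show that the generic threshold for pole assignment is $n=N+1$ (Theorem 2). On a directed ring, no smaller order permits even arbitrarily fast decay (Proposition 1).
- For such high-order agents on undirected topologies with no upper dwell-time bounds, we show that minimal leader selection is exactly a submodular cover problem (Theorem 3, Corollary 1). For bounded dwell times we give a sufficient condition that allows all modes to be unstable.

The idea of perturbing a degenerate, infinite gain comes from [7]–[9]. The main new step is to construct such a gain under the repeated-block constraint. Some of the agents' own coordinates are made to simulate a dynamic compensator, which then stabilizes all coordinates, including those used for the simulation.

Sections II and III give the preliminaries and the problem. Section IV contains the results, Section V gives examples, and Section VI concludes.

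## II. PRELIMINARIES

### A. Notations

The largest real part of an eigenvalue of $M$ is $\alpha(M)$, and $[X,Y]=XY-YX$. A matrix $A\in\mathbb R^{n\times n}$ is *cyclic* if $b,Ab,\dots,A^{n-1}b$ is a basis for some $b$. Companion matrices and matrices with distinct eigenvalues are cyclic. A matrix polynomial is *monic* if its leading coefficient is $I$. The polynomial part of a rational function of $s$ is $[\,\cdot\,]_+$. A scalar added to a matrix stands for a multiple of $I$.

### B. Algebraic Graph Theory

Let $L$ be the Laplacian of a digraph on $N$ agents, and let $S$ be a set of $k$ leaders. The columns of $E\in\mathbb R^{N\times k}$ are the coordinate vectors of $S$, and $D=EE^\top$.

**Definition 1.** Choose a real basis in which $L$ and $D$ are block upper triangular and no diagonal pair $(L^{(i)},D^{(i)})$ has a nontrivial common invariant subspace. The eigenvalues of those $L^{(i)}$ for which $D^{(i)}=0$ are *hidden* from $S$. Their least real part is $h(L,S)$, with $h=+\infty$ if there are none.

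By the Jordan–Hölder theorem, the definition does not depend on the basis. It has a familiar meaning in two cases.

- If $L$ is symmetric, the blocks split orthogonally. An eigenvalue is then hidden exactly when it has an eigenvector vanishing on $S$.
- If $k=1$, every common invariant subspace contains $E$ or is annihilated by $E^\top$. By the Kalman decomposition, hidden then means uncontrollable or unobservable.

### C. Submodularity

A set function $\varphi$ is *submodular* if $\varphi(S\cup\{i\})-\varphi(S)$ does not increase as $S\not\ni i$ grows. Suppose that $\varphi$ is also nondecreasing, integer-valued and nonzero, with $\varphi(\varnothing)=0$. Wolsey [10] proved that greedily adding elements until $\varphi$ is maximal uses at most $1+\ln\max_i\varphi(\{i\})$ times the least possible number of elements.

## III. PROBLEM DESCRIPTION

### A. Dynamics

As in [1], the reference obeys $\dot x^*=Ax^*$ and the agents obey
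$$\dot x_i=Ax_i+\sum_{j\in\mathcal N_{\sigma(t)}(i)}(x_j-x_i)-D_{ii}K_{\sigma(t)}(x_i-x^*).$$
The signal $\sigma$ switches in any order among $m$ topologies with Laplacians $L_p$ and neighbor sets $\mathcal N_p(i)$. Each visit to topology $p$ lasts a time in $[\tau_p^{\min},\tau_p^{\max}]$, where $0<\tau_p^{\min}\le\tau_p^{\max}\le\infty$. The stacked tracking error satisfies
$$\dot\epsilon=\mathcal A_{\sigma}(K_\sigma)\epsilon,\qquad \mathcal A_p(K)=I_N\otimes A-L_p\otimes I_n-D\otimes K. \tag{1}$$
We drop the index $p$ when discussing one topology, and we write $a=\alpha(A)$.

### B. Minimal Leader Selection for Tracking

A set $S$ is *feasible* if some real gains $K_p$ make (1) exponentially stable, uniformly over the admissible signals. The goal is a feasible set of least size. The basic quantity to determine is $\inf_K\alpha(\mathcal A(K))$.

## IV. THE LEADER SELECTION METHOD

### A. The Best Decay Rate of a Shared Gain

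**Theorem 1.** *Let $A$ be cyclic and $n\ge(2N)^{17}$. For every $L\in\mathbb R^{N\times N}$ and every $S$,*
$$\inf_{K\in\mathbb R^{n\times n}}\alpha(\mathcal A(K))=a-h(L,S). \tag{2}$$

The proof uses two lemmas. Let $\mathfrak C$ be the smallest real space of matrices that contains $I_N$ and is closed under
$$X\mapsto DX,\qquad X\mapsto[L,X]. \tag{3}$$
By counting dimensions, $\mathfrak C$ is spanned by matrices obtained from $I$ through fewer than $N^2$ of these operations.

The space $\mathfrak C$ is an algebra. Indeed, the set of $Y$ with $Y\mathfrak C\subseteq\mathfrak C$ contains $I$ and is closed under (3), because $[L,Y]X=[L,YX]-Y[L,X]$. Hence $\mathfrak A=E^\top\mathfrak CE$ is also an algebra, and it contains $I_k$.

Call $(L,D)$ *normalized* if $L\in\mathfrak C$, $\mathfrak C$ is closed under transposition, and $(L,E,E^\top)$ is controllable and observable.

**Lemma 1.** *To prove Theorem 1, it suffices to show that the infimum is $-\infty$ for normalized pairs.*

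*Proof.* See Appendix A. ∎

Put $\mathcal B=E\otimes I_n$ and $\mathcal C=E^\top\otimes I_n$. We regard elements of $\mathfrak A\otimes\mathbb R^{i\times j}$ as $i\times j$ matrices with entries in $\mathfrak A$, and we abbreviate $I_k\otimes H$ to $H$. Thus $\mathcal A(K)=\mathcal A(0)-\mathcal BK\mathcal C$. Fix $\lambda>0$ and set
$$\mathbb H=\{s:\operatorname{Re}s\ge-\lambda\},\qquad d=3N^2,\qquad T=5N^2 .$$

**Lemma 2.** *Let $(L,D)$ be normalized and let $A$ be as in Theorem 1. There exist an integer $\rho$, real numbers $c_1,\dots,c_\rho<-\lambda$, real matrices $K_0$, $F$, $J$ of sizes $n\times n$, $n\times\rho$, $\rho\times n$, and an $Nn\times k\rho$ polynomial matrix $X(s)$ with the following properties. Write $Z=s-\mathcal A(K_0)$ and $\Delta=\operatorname{diag}((s-c_j)^T)$.*

*(a) $ZX=\mathcal BF\Delta$ and $J\mathcal CX=0$.*

*(b) There are spaces $\mathcal V_1,\dots,\mathcal V_\rho\subset\mathfrak A[s]$, each containing all elements of degree at most $d$ and a monic element of every degree below $T$. Every matrix with $\rho$ columns whose $j$th column has entries in $\mathcal V_j$ equals $H\mathcal CX$ for some real $H$.*

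*(c) $J\mathcal C$ annihilates no eigenvector of $\mathcal A(K_0)$ whose eigenvalue lies in $\mathbb H$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let $(L,D)$ be normalized, take the objects of Lemma 2, and write $\mathcal A=\mathcal A(K_0)$. We construct $K$ with $\alpha(\mathcal A(K))<-\lambda$.

*Step 1: a compensator with coefficients in $\mathfrak A$.* This step is a structured version of the design in [11]. By (c), the pair $(J\mathcal C,\mathcal A+\lambda)$ is detectable. Hence the solution of
$$\dot\Sigma=(\mathcal A+\lambda)\Sigma+\Sigma(\mathcal A+\lambda)^\top-\Sigma(J\mathcal C)^\top J\mathcal C\,\Sigma+I,\qquad\Sigma(0)=0,$$
converges to the stabilizing equilibrium $\Sigma_\infty$. The solution stays in $\mathfrak C\otimes\mathbb R^{n\times n}$, since this algebra contains the data and is closed under transposition. With $O=\Sigma_\infty(J\mathcal C)^\top$, the matrix $Z+OJ\mathcal C$ is invertible on $\mathbb H$.

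The ranges of $\mathcal A^j\mathcal B$, $j<N$, span the same space as those of $L^jE\otimes I_n$, $j<N$, which is the whole space. So $W=\sum_{j<N}\mathcal A^j\mathcal B(\mathcal A^j\mathcal B)^\top$ is invertible, with inverse in the same algebra. Put $\omega(s)=(s+\lambda+1)^d$ and
$$P(s)=-\sum_{j<N}s^j(\mathcal A^j\mathcal B)^\top W^{-1}\omega(\mathcal A)O .$$
The polynomial $-\omega(s)O-\mathcal BP(s)$ vanishes when $\mathcal A$ is substituted for $s$ on the left. It therefore equals $ZX'$, where $X'$ has degree below $d$ and coefficients in $\mathfrak CE\otimes\mathbb R^{n\times\rho}$.

Both $P$ and $\Delta_0=\omega I-J\mathcal CX'$ have entries in $\mathfrak A[s]$, and $\Delta_0$ is monic of degree $d$. Define
$$\Theta(\Psi)=\det\begin{pmatrix}Z&\mathcal BP\\ J\mathcal C&\Psi\end{pmatrix}.$$
Adding the first block column times $X'$ to the second gives $\Theta(\Delta_0)=\omega^{k\rho}\det(Z+OJ\mathcal C)$. This has no zero in $\mathbb H$.

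*Step 2: raising the degree to $T$.* Let $r=T-d$. For $1\le i<r$, choose a diagonal matrix $\Delta_i$, monic of degree $d+i$, whose $j$th entry lies in $\mathcal V_j$. Put $\Delta_r=\Delta$ and
$$\Psi_\Lambda=\sum_{i=0}^r\binom ri\Lambda^{-i}\Delta_i,\qquad\Lambda\ge2\lambda .$$
As $|s|\to\infty$, uniformly in $\Lambda$,
$$\Psi_\Lambda-J\mathcal CZ^{-1}\mathcal BP=s^d\Big[(1+s/\Lambda)^rI+\mathcal O\big(|s|^{-1}(1+|s|/\Lambda)^r\big)\Big].$$
On $\mathbb H$ we have $|1+s/\Lambda|\ge(1+|s|/\Lambda)/3$. So $\Theta(\Psi_\Lambda)$ has no zero in $\mathbb H$ outside a disc that is independent of $\Lambda$. On that disc it converges uniformly to $\Theta(\Delta_0)$ as $\Lambda\to\infty$.

Fix a large $\Lambda$ and put $\Psi=\Lambda^r\Psi_\Lambda$. Then $\Theta(\Psi)$ has no zero in $\mathbb H$. By (b), there are real $H$ and $H'$ with
$$H\mathcal CX=P,\qquad H'\mathcal CX=\Psi-\Delta .$$

*Step 3: the static gain.* For $\delta>0$, set
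$$K_\delta=K_0+FH'+\delta H+\delta^{-1}FJ,\qquad Z_\delta=Z+\mathcal B(FH'+\delta H)\mathcal C .$$
By (a), $Z_\delta X=\mathcal BF\Psi+\delta\mathcal BP$. Hence
$$\begin{pmatrix}Z_\delta&-\delta^{-1}\mathcal BF\\ J\mathcal C&I\end{pmatrix}\begin{pmatrix}I&\delta^{-1}X\\0&\Psi\end{pmatrix}=\begin{pmatrix}Z_\delta&\mathcal BP\\ J\mathcal C&\Psi\end{pmatrix}. \tag{4}$$
The determinant of the first factor is the characteristic polynomial $\chi_\delta$ of $\mathcal A(K_\delta)$.

Let $U=I+X\Delta^{-1}H'\mathcal C$. Then $\lim_{\delta\to0}Z_\delta=ZU$, $J\mathcal CU=J\mathcal C$, and $\det U=\det\Psi/\det\Delta$. Taking determinants in (4) gives
$$\lim_{\delta\to0}\chi_\delta(s)=\Theta(\Psi)/\det\Delta$$
for all but finitely many $s$.

The $\chi_\delta$ are monic of degree $Nn$. They therefore converge coefficientwise to a monic polynomial of that degree, which divides $\Theta(\Psi)$. By continuity of roots, $\alpha(\mathcal A(K_\delta))<-\lambda$ for small $\delta$. ∎

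**Remark 1.** The criterion in [1] requires $\alpha(\mathcal A_p(K_p))<\zeta_p$ for given thresholds $\zeta_p$. On undirected graphs, the metric of [1] vanishes exactly when $a-h(L_p,S)<\zeta_p$ for all $p$. Theorem 1 thus shows that the required gains exist for undirected graphs and cyclic agents of high order.

Neither undirectedness nor high order can simply be dropped. The graph $1\to2$ is controllable from agent 1, but its eigenvalue $1$ is hidden. Low orders are treated next.

### B. The Required Order

**Theorem 2.** *Let $N\ge2$ and $|S|=1$. Suppose that no eigenvalue of $L$ is hidden and that $A$ is cyclic. Consider the property that every real monic polynomial of degree $Nn$ is the characteristic polynomial of some $\mathcal A(K)$.*

*(a) It holds if $n\ge2N-1$.*

*(b) If $n\ge N+1$, it holds for all $A$ outside a proper algebraic set depending on $L$ and $S$.*

*(c) It fails if $n\le N$.*

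*Proof.* For (a) and (b) we use the linearization method of [7]–[9]. What must be supplied is a suitable degenerate gain for this particular plant.

Write $E^\top(z+L)^{-1}E=\psi(z)/\pi(z)$, where $\pi$ and $\psi$ are coprime and monic of degrees $N$ and $N-1$. Put
$$M(s)=\begin{pmatrix}\pi(s-A)\\ \psi(s-A)\end{pmatrix},\qquad M(\infty)=\begin{pmatrix}I\\0\end{pmatrix},\qquad \chi(W)=\det(WM(s))$$
for $W=(W_1\ W_2)\in\mathbb R^{n\times2n}$. The matrix $M(s)$ has rank $n$ everywhere.

The coefficient of $s^{Nn}$ in $\chi(W)$ is $\det W_1$. When it is nonzero, $\chi(W)/\det W_1$ is the characteristic polynomial of $\mathcal A(W_1^{-1}W_2)$. It therefore suffices to find a zero of $\chi$ at which the derivative is onto the polynomials of degree at most $Nn$. A small multiple of every target is then attained.

Let $b$ be a cyclic vector, let $v(s)=M(s)b$, and let $\mathcal R$ be the complex span of the $N+1$ coefficients of $v$. These coefficients are independent because $n>N$. We claim that
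$$\mathcal R\cap\operatorname{range}M(s_0)=\mathbb C\,v(s_0)\qquad\text{for all }s_0\in\mathbb C\cup\{\infty\}. \tag{5}$$

An element of $\mathcal R$ has the form $((\phi\pi)(-A)b,\,(\phi\psi)(-A)b)$, where $\phi=\sum_{j\le N}\phi_j(d/dx)^j$. For $s_0=\infty$, membership in the range forces $\phi\psi=0$, so only $\phi_N$ can be nonzero. This gives (5) at infinity. For finite $s_0$, membership forces $\det(x+A)$ to divide
$$r(x)=\psi(s_0+x)\,(\phi\pi)(x)-\pi(s_0+x)\,(\phi\psi)(x).$$
If $r=0$, coprimeness shows that the element is a multiple of $v(s_0)$. Since $\deg r\le2N-2$, this proves (5) in case (a).

For each $s_0$, the map $\phi\mapsto r$ annihilates translation by $s_0$, so its image has dimension at most $N$. As $s_0$ varies, the nonzero $r$ form a family of dimension at most $N$ up to scaling. Each has finitely many monic divisors. The exceptional characteristic polynomials thus lie in an algebraic set of dimension at most $N<n$. This proves (5) in case (b).

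Complete $b$ to a basis, so that $M$ becomes $(v\ \ M')$. By (5), for each $s_0$ the map $W\mapsto WM'(s_0)$ sends the complex matrices with $W\mathcal R=0$ onto $\mathbb C^{n\times(n-1)}$. Rank deficiency has codimension two there, while $s_0$ is a single parameter. So some real $W^0$ with $W^0\mathcal R=0$ makes $W^0M'(s_0)$ of full column rank for all $s_0$, including $\infty$.

Clearly $\chi(W^0)=0$. Up to a nonzero constant, the derivative in the direction $\dot W$ is $\det(\dot Wv\ \ W^0M')$. Here $\dot Wv$ ranges over all polynomial vectors of degree at most $N$. The determinant vanishes exactly when $\dot Wv=W^0M'c$ for a rational vector $c$. Full rank at finite points makes $c$ polynomial, and full rank at infinity makes it constant. The image therefore has dimension $n(N+1)-(n-1)=Nn+1$, as required.

For (c), conjugating $K$ by an invertible polynomial in $A$ preserves the spectrum of $\mathcal A(K)$. Only scalar polynomials in $A$ commute with $bb^\top$, so generic orbits have dimension $n-1$. The attainable polynomials form a set of dimension at most $n^2-n+1<Nn$. ∎

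**Remark 2.** For $|S|=1$, exactly one block in Definition 1 has $D^{(i)}\ne0$. Either it has size one, in which case its poles are trivially assignable, or Theorem 2 applies to it. Hence (2) holds for one leader and every cyclic $A$ with $n\ge2N-1$.

Low order also obstructs stabilization itself.

**Proposition 1.** *Let $L$ be the Laplacian of the directed ring, with $k\ge1$, $n\ge2$ and $kn\le N$. Then $\inf_K\alpha(\mathcal A(K))>-\infty$ for every $A$. If $A-a$ is nilpotent, then $\alpha(\mathcal A(K))\ge a-1$ for every $K$.*

*Proof.* Write $\mathcal M=\mathcal A(K)-(a-1)=\mathcal D+C\otimes I$, where $C$ is the cyclic shift. The diagonal blocks $\mathcal D_i$ equal $A-a-K$ at leaders and $A-a$ elsewhere. Let $\det(I-t\mathcal M)=\sum_j e_jt^j$, so that $e_0=1$ and $e_1=-\operatorname{tr}\mathcal D$. The cyclic structure gives
$$\det(I-t\mathcal M)=\det(I-t\mathcal D)\det\Big(I-t^N\prod_i(I-t\mathcal D_i)^{-1}\Big).$$
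Expanding in $t$,
$$\det(I-t\mathcal D)=\sum_je_jt^j+nt^N+(n-1)e_1t^{N+1}+\mathcal O(t^{N+2}).$$
Dividing the left side by $\det(I-t(A-a))^{N-k}$ leaves a polynomial of degree at most $kn\le N$. Its coefficient of $t^{N+1}$ is zero. This expresses $e_{N+1}$ as a linear combination of $e_0,\dots,e_N$ with coefficients independent of $K$.

Suppose that $\alpha(\mathcal M)\le-\lambda<0$. Then $\det(s-\mathcal M)$ has nonnegative coefficients in powers of $s+\lambda$, which gives $e_{j+1}\ge\lambda e_j/(Nn)>0$ for $j<Nn$. For large $\lambda$ this contradicts the linear relation.

If $A-a$ is nilpotent, the relation reads $e_{N+1}=-(n-1)e_1$, so $\mathcal M$ is not Hurwitz. ∎

The bound $\alpha(\mathcal A(K))\ge a-1$ also holds for $n=1$ and $k<N$, since $\mathcal A(K)$ is then Metzler with a diagonal entry $a-1$.

### C. Leader Selection under Switching

Fast poles may cause large transients. As in the state-feedback argument of [12], the transients grow only polynomially with the decay rate.

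**Lemma 3.** *Suppose that $\inf_K\alpha(\mathcal A(K))=-\infty$. For all $\tau,\delta,\nu>0$, some $K$ satisfies $\|e^{t\mathcal A(K)}\|\le\delta e^{-\nu t}$ for all $t\ge\tau$.*

*Proof.* The function $\lambda\mapsto\min\{\|K\|:\alpha(\mathcal A(K))\le-\lambda\}$ is semialgebraic, so it is bounded by a power of $\lambda$ for large $\lambda$ [13, Sec. 2.6]. For a matrix $M$ of size $Nn$, the Schur form gives [14]
$$\|e^{tM}\|\le e^{\alpha(M)t}\sum_{j<Nn}(2t\|M\|)^j/j! .$$
For the minimizing gains and $t\ge\tau$, this is at most $C_\tau e^{-\lambda t/2}$, with $C_\tau$ independent of $\lambda$. Take $\lambda$ large. ∎

For an undirected topology, let $\Pi_p$ be the orthogonal projection onto the span of the eigenvectors of $L_p$ that vanish on $S$. Put $R_p(t)=\Pi_pe^{t(a-L_p)}$.

**Theorem 3.** *Let $A$ be cyclic. Assume that $n\ge(2N)^{17}$, or that $|S|=1$ and $n\ge2N-1$.*

*(a) If no topology has a hidden eigenvalue, then $S$ is feasible for every TDDT and every value of $a$.*

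*(b) If the topologies are undirected and all $\tau_p^{\max}=\infty$, then $S$ is feasible if and only if $h(L_p,S)>a$ for all $p$.*

*(c) If the topologies are undirected and all $\tau_p^{\max}<\infty$, then $S$ is feasible provided that $\|R_p(t/2)R_q(t'/2)\|<1$ for all $p\ne q$ and all admissible dwell times $t$ of $p$ and $t'$ of $q$.*

*Proof.* By Theorem 1 and Remark 2, formula (2) applies. In case (a), Lemma 3 gives $\|e^{t\mathcal A_p(K_p)}\|\le e^{-t}$ for $t\ge\tau_p^{\min}$, which suffices.

For undirected topologies, $\Pi_p\otimes I$ commutes with $\mathcal A_p(K)$. On its range the flow is $R_p(t)\otimes e^{t(A-a)}$. On its kernel there is no hidden eigenvalue, so Lemma 3 applies there.

In case (b), arbitrarily long visits are allowed, so every mode must be Hurwitz. This gives necessity. Conversely, choose $\nu>0$ with $a+2\nu<h(L_p,S)$ for all $p$, and an inner product on $\mathbb R^n$ for which $\|e^{tA}\|\le e^{(a+\nu)t}$. With gains from Lemma 3, both orthogonal parts of the flow have norm at most $e^{-\nu t}$ for $t\ge\tau_p^{\min}$.

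In case (c), compactness bounds the stated norms by some $\theta<1$. Since $R_p(t)=R_p(t/2)^2$, a product of $r$ consecutive factors $R_p(t)\otimes e^{t(A-a)}$ has norm at most $\theta^{r-1}$ times a polynomial in $r$. Fix $r$ so that this is at most $1/4$. Taking $\delta$ small in Lemma 3 makes every true transition matrix over $r$ visits have norm at most $1/2$. ∎

Products of projections are used similarly in [4], for a protocol with a gain on every link.

**Corollary 1.** *Let $A$ be cyclic with $n\ge(2N)^{17}$ and $a\ge0$. Let the topologies be undirected, with all $\tau_p^{\max}=\infty$. Let the columns of $V_{p,\mu}$ be a basis of the $\mu$-eigenspace of $L_p$, and put*
$$\varphi(S)=\sum_p\sum_{\mu\le a}\operatorname{rank}(E^\top V_{p,\mu}).$$
*Greedily adding agents until $\varphi$ is maximal returns a feasible set whose size is at most $1+\ln(mN)$ times the minimum.*

*Proof.* By Theorem 3(b), $S$ is feasible exactly when every term has full column rank. Each term is the rank of a set of rows, so it is nondecreasing and submodular, as in minimal controllability [5]. Since $\varphi(\{i\})\le mN$, Wolsey's bound applies. ∎

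This guarantee compares the greedy set with all sets that achieve tracking under any gains. The bound in [1] refers to the optimum of a sufficient criterion.

## V. EXAMPLES

### A. Two Agents

Take one undirected link with agent 1 as the leader. With a scalar gain, $\alpha(\mathcal A(K))\ge a-1$. Even a leader whose error is identically zero leaves the follower with growth rate $a-1$. By Proposition 1, no matrix gain improves this when $A$ is a Jordan block of order two.

For order three, take
$$A=\begin{pmatrix}a&1&0\\0&a&1\\0&0&a\end{pmatrix},\qquad K=\begin{pmatrix}0&11/8&-17/32\\0&1/2&13/8\\64&30&11/2\end{pmatrix}.$$
Direct expansion gives $\det(s-\mathcal A(K))=(s-a+2)^6$. By Theorem 2, any other six poles symmetric about the real axis are attainable too.

### B. From $N$ Leaders to One

Let every topology be an undirected path through all agents that starts at agent 1, and let $a\ge2$. With scalar gains $\kappa_pI$, system (1) has solutions $z(t)\otimes e^{tA}\xi$, where $\dot z=-(L_\sigma+\kappa_\sigma D)z$. For $z(0)>0$, positivity gives $z_i(t)\ge e^{-2t}z_i(0)$ at every follower. So all $N$ agents must be leaders.

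No eigenvector of a path Laplacian vanishes at an endpoint. By Theorem 3(a), matrix gains make $\{1\}$ feasible for every cyclic $A$ with $n\ge2N-1$ and every TDDT.

### C. All Modes Unstable

Let three agents alternate between the single links $\{1,2\}$ and $\{1,3\}$, with $S=\{1\}$ and $a>0$. Each mode has an isolated follower, so it is unstable for every gain. However, $\Pi_1\Pi_2=0$. By Theorem 3(c), $S$ is feasible for every cyclic $A$ with $n\ge5$ and all bounded dwell-time ranges.

## VI. CONCLUSION

For cyclic agents of sufficiently high order, one static gain shared by all leaders is limited only by the hidden eigenvalues of the graph. On undirected topologies with only minimum dwell times, leader selection then becomes an exact submodular cover problem.

The exponent $17$ is not optimized. Proposition 1 shows that the order in Theorem 1 must exceed $N$, and the true threshold for several leaders remains open. For bounded dwell times our conditions are only sufficient. The constructed gains can be very large, and we make no quantitative robustness claim.

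## APPENDIX A: PROOF OF LEMMA 1

The spectrum of $\mathcal A(K)$ is the union of the spectra for the diagonal pairs in Definition 1. The pairs with $D^{(i)}=0$ contribute largest real part $a-h(L,S)$, whatever $K$ is. If there are no other pairs, we are done. Otherwise, replace $(L,D)$ by the direct sum of the remaining pairs, acting on $V=\bigoplus V_i$. This does not increase $N$, and it remains to show that the infimum is now $-\infty$.

The algebra $\mathfrak C$ of this pair preserves each $V_i$. Its radical $\mathfrak r$ is preserved by the automorphisms $X\mapsto e^{tL}Xe^{-tL}$, so $[L,\mathfrak r]\subseteq\mathfrak r$. Hence $\mathfrak rV_i$ is invariant under $L$ and $D$. It is a proper subspace because $\mathfrak r$ is nilpotent, so it is zero. Thus $\mathfrak C$ is semisimple.

Every derivation of a finite-dimensional semisimple real algebra is inner [15]. So $L=L_0+L_1$, where $L_0\in\mathfrak C$ and $L_1$ commutes with $\mathfrak C$. Then $L_1\otimes I$ commutes with $I\otimes A-L_0\otimes I-D\otimes K$. Replacing $L$ by $L_0$ therefore changes $\alpha(\mathcal A(K))$ by at most the spectral radius of $L_1$, and it does not change $\mathfrak C$.

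The controllable subspace of $(L_0,D)$ is $\mathfrak CDV$, and its unobservable subspace is $\{v:D\mathfrak Cv=0\}$. Both split along the $V_i$. Both are invariant under $D$, $L_0$ and $L_1$, hence under $L$. Since $D^{(i)}\neq0$, irreducibility shows that the first is $V$ and the second is zero.

Finally, by Wedderburn's theorem [15], $\mathfrak C$ is a product of full matrix algebras over the reals, complex numbers or quaternions, and $V$ is a sum of their column modules. The identification can be chosen so that the idempotent $D$ is diagonal. In the standard real basis of these modules, $\mathfrak C$ is closed under transposition and $D$ is a diagonal $0$–$1$ matrix. So $(L_0,D)$ is normalized. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $R=(s+L)^{-1}$, $\gamma_j=E^\top R^jE$, $G(z)=E^\top(z+L)^{-1}E$ and $\pi(z)=\det(z+L)$.

*Step 1: the available signals.* Let $\Gamma$ be the real span of all nonempty products of the $\gamma_j$, $j\ge1$. Define
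$$\mathcal V=\{[s^T\gamma]_+:\gamma\in\Gamma\},\qquad\hat{\mathcal V}=\mathcal V\oplus\mathbb R\,s^TI .$$
Since $L\in\mathfrak C$, we have $\mathcal V\subset\mathfrak A[s]$. The elements $[s^T\gamma_j]_+$, $1\le j\le T$, are monic of every degree below $T$. Also, by definition,
$$\mathcal V=\operatorname{span}\{[\gamma_jb]_+:\ j\ge1,\ b\in\hat{\mathcal V}\}. \tag{6}$$

Suppose that a polynomial $Y$ in $R$ and $D$ has expansion $cs^{-i}+\mathcal O(s^{-i-1})$. Then $DY$ begins with $Dc\,s^{-i}$, and $[Y,R]=R[L,Y]R$ begins with $[L,c]s^{-i-2}$. So each matrix $c$ obtained from $I$ by fewer than $N^2$ operations (3) arises in this way with $i<2N^2$.

For $j\ge2N^2$, the function $E^\top YE\,\gamma_{j-i}$ lies in $\Gamma$ and begins with $E^\top cE\,s^{-j}$. Hence every element of $\mathfrak A$ is a leading coefficient in $\mathcal V$ in each degree up to $T-2N^2=d$. By induction on the degree, $\mathcal V$ contains all elements of $\mathfrak A[s]$ of degree at most $d$.

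*Step 2: polynomial trajectories.* Introduce a variable $x$, which will represent the agent matrix. Let $\mathcal U$ be the space of $u(s,x)\in\hat{\mathcal V}[x]$ that have total degree at most $T$ and are divisible by $\pi(s-x)$. For $u\in\mathcal U$, put
$$X_u=(s-x+L)^{-1}Eu,\qquad y_u=E^\top X_u=G(s-x)u .$$
These are polynomials of total degree below $T$. Expanding at $s=\infty$ gives $y_u=\sum_{j\ge0}x^j[\gamma_{j+1}u]_+$, so $y_u\in\mathcal V[x]$ by (6).

By Step 1, $\mathcal U$ contains:

1. every $\pi(s-x)c(s,x)$ with $c\in\mathfrak A[s,x]$ of total degree at most $d-N$;
2. $u_b=b-r_b$ for every $b\in\hat{\mathcal V}$, where $r_b$ is the remainder of $b$ on division by $\pi(s-x)$ in the variable $s$.

The coefficients of the powers of $x$ in the $y_u$ span $\mathcal V$. Indeed, for type 1 with $c=c(s)$ of degree below $N$, the coefficient of $x^{N-1}$ is $\pm c$. Modulo such elements, type 2 yields all the generators in (6).

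*Step 3: rigidity.* Let $s_0\in\mathbb C$, and let $\Phi:\hat{\mathcal V}\to\mathbb C^k$ be real-linear, extended coefficientwise to polynomials in $x$. We claim that
$$\Phi(y_u)=G(s_0-x)\Phi(u)\ \ \forall u\in\mathcal U\quad\Longrightarrow\quad\Phi(b)=b(s_0)\Phi(I)\ \ \forall b\in\hat{\mathcal V}. \tag{7}$$
The map $b\mapsto b(s_0)\Phi(I)$ satisfies the hypothesis. Subtracting it, we may assume $\Phi(I)=0$, and we must show $\Phi=0$.

Let $\beta_j(s)=E^\top(s+L)^jE$, so that $G(s-x)=-\sum_{j\ge0}\beta_j(s)x^{-j-1}$ at $x=\infty$. Take $b\in\mathfrak A[s]$ with $j+\deg b\le d-N$. Let $r$ be the remainder of $x^{j+N}$ on division by $\pi(s-x)$ in the variable $x$. Then $u=(x^{j+N}-r)b$ is of type 1. Comparing coefficients of $x^{N-1}$ in the hypothesis gives
$$\Phi(\beta_jb)=\beta_j(s_0)\Phi(b). \tag{8}$$

Since $[L,\cdot]=[s+L,\cdot]$, every $c\in\mathfrak A$ is, identically in $s$, a real combination of products of the $\beta_j$ whose indices sum to less than $N^2$. So (8) gives $\Phi(cb)=c\,\Phi(b)$ whenever $\deg b\le N$. As $sI=\beta_1-E^\top LE$, it also gives $\Phi(sb)=s_0\Phi(b)$ for such $b$. Hence $\Phi$ vanishes in degrees below $N$.

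Now induct on the degree of $b\in\hat{\mathcal V}$. The coefficients of $y_{u_b}$ lie in $\mathcal V$ and have lower degree, so $\Phi(y_{u_b})=0$. The rational matrix $G$ is invertible, so $\Phi(u_b)=0$. Thus $\Phi(b)=\Phi(r_b)=0$, which proves (7).

*Step 4: one cell.* Let $u_1,\dots,u_l$ be a basis of $\mathcal U$, so that $l\le N^2T^2$. Put
$$w=l(T+N),\qquad u_*=\sum_i x^{(i-1)(T+N)}u_i,$$
and form $X_*$ and $y_*$ from the $X_{u_i}$ and $y_{u_i}$ in the same way. Identify $\mathbb R^w$ with the polynomials in $x$ of degree below $w$. It consists of $l$ *slots* of length $T+N$.

The $w$ components of $y_*$ span $\mathcal V$, and those of $u_*$ lie in $\hat{\mathcal V}$. So $u_*=s^Tg-K_*y_*$ for some $g\in\mathbb R^w$ and $K_*\in\mathbb R^{w\times w}$. Therefore
$$(s-x+L)X_*+(D\otimes K_*)X_*=s^T\,E\otimes g. \tag{9}$$

*Step 5: placing the cells.* Let $\rho=N(w+1)$. Since $w\le150N^8$, we have $\rho w\le(2N)^{17}\le n$.

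For a cyclic vector $v_1$ and any real $\theta_1,\dots,\theta_n$, the recursion $v_{i+1}=(A-\theta_i)v_i$ gives a basis $v_1,\dots,v_n$. In this basis $A$ is lower bidiagonal, with diagonal entries $\theta_i$ and subdiagonal entries $1$, apart from a correction in the last column.

Divide the first $\rho w$ coordinates into $\rho$ cells of length $w$, and take $\theta_i=c_j$ throughout cell $j$. On vectors in cell $j$ with zero last coordinate, $A$ acts as multiplication by $c_j+x$. Put $K_0=\operatorname{diag}(K_*,\dots,K_*,0)$.

Let the $j$th columns of $X$ and $F$ be $X_*(s-c_j)$ and $g$, placed in cell $j$. The last coordinate of $X_*$ is zero, so (9) gives $ZX=\mathcal BF\Delta$. The cells are disjoint, so (b) holds with $\mathcal V_j=\{b(s-c_j):b\in\mathcal V\}$.

Up to a correction of rank at most $N$, the matrix $\mathcal A(K_0)$ is block triangular. Its diagonal blocks are a fixed matrix of size $Nw$ shifted by each $c_j$, and the matrices $\theta_i-L$ for $i>\rho w$. Choose the $c_j<-\lambda$ and the remaining $\theta_i$ so that these blocks have pairwise disjoint spectra. Every eigenspace of $\mathcal A(K_0)$ then has dimension at most $Nw+N=\rho$.

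*Step 6: detectability.* Write $y_*=\sum_\nu b_\nu\otimes\eta_\nu$, where the $b_\nu$ form a basis of $\mathcal V$. Let $\mathcal Y\subset\mathbb R^n$ be the span of the copies of the $\eta_\nu$ in all cells. Suppose that
$$\mathcal A(K_0)\xi=s_0\xi,\qquad s_0\in\mathbb H,\qquad\hat y:=\mathcal C\xi\in\mathbb C^k\otimes\mathcal Y .$$
We show that $\xi=0$.

In cell $j$ we have $\hat y=\Phi_j(y_*)$ for some real-linear $\Phi_j:\mathcal V\to\mathbb C^k$. Extend this map by $\Phi_j(s^TI)=0$. Then $\hat u:=-K_0\hat y$ equals $\Phi_j(u_*)$ in cell $j$. With the polynomial $Q=\pi G$, the equation $(s_0-\mathcal A(0))\xi=\mathcal B\hat u$ implies
$$\pi(s_0-A)\hat y=Q(s_0-A)\hat u .$$

Within each slot, $\hat y$ has degree below $T$ and $\hat u$ has degree at most $T$. Since $\deg\pi=N$ and $\deg Q=N-1$, neither side overflows its slot. The identity therefore holds slot by slot, and this is the hypothesis of (7) for $\Phi_j$ at the point $s_0-c_j$.

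Taking $b=s^TI$ in (7) gives $(s_0-c_j)^T\Phi_j(I)=0$. Since $c_j\notin\mathbb H$, we get $\Phi_j(I)=0$ and hence $\Phi_j=0$. Thus $\mathcal C\xi=0$ and $\mathcal A(0)\xi=s_0\xi$. Inductively, $(E^\top L^i\otimes I)\xi=0$ for all $i$, and observability gives $\xi=0$.

Finally, choose the $\rho$ rows of $J$ among the real functionals vanishing on $\mathcal Y$. This ensures $J\mathcal CX=0$ and completes (a). Fix an eigenspace with eigenvalue in $\mathbb H$. By what was just proved, each new row can be chosen to reduce the kernel of $J\mathcal C$ on that eigenspace, until the kernel is zero. So $\rho$ rows suffice. Injectivity is a Zariski-open condition on $J$, and there are finitely many eigenspaces. A generic choice therefore satisfies (c). ∎
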